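# A Short Proof of Acceleration for Entropy-Regularized Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum a posteriori (MAP) inference in a pairwise Markov random field is often approached by relaxing it to a linear program (LP), smoothing the LP with entropy, and passing messages on the dual. Lee, Pacchiano, Bartlett and Jordan (2020) showed that two accelerated message passing algorithms find an expected $\epsilon$-optimal point of the LP in $O(m^{3/2}d^2(m+n)^3\|C\|_\infty^2\epsilon^{-2}\log d)$ iterations, for $n$ vertices, $m$ edges, $d$ labels and costs $C$. We give a short, self-contained proof that covers both algorithms at once. It rests on two observations. One sweep of star updates puts every dual variable in $[-2\|C\|_\infty,2\|C\|_\infty]$, and the dual error is a multiple of the Kullback–Leibler divergence between the optimal and current pseudo-marginals. The proof also lowers the order of the iteration bound by a factor of at least $(m+n)d^{3/2}$, and it yields a rounding guarantee when the LP is tight.

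## 1 Introduction

Finding the most likely labeling of a discrete graphical model is NP-hard, and a standard remedy is to solve an LP over the local polytope instead (Wainwright & Jordan, 2008). An entropy penalty makes the dual of this LP smooth. Message passing algorithms then minimize the dual exactly over one small block of variables at a time.

Lee et al. (2020) combined these updates with Nesterov's acceleration to obtain two algorithms, Accel-EMP and Accel-SMP. Their main result (their Theorem 2) bounds the number of iterations after which the projected last iterate is nearly optimal for the *unregularized* LP. Its proof uses eleven lemmas and an approximation proposition, and it treats the two algorithms separately.

One source of this length is that the iterates are infeasible. The original proof regards each iterate as the optimum over a perturbed "slack polytope", and must then construct a point of that polytope near the LP solution. In this paper we compare every iterate with one fixed feasible point, the regularized optimum, so no perturbed polytope is needed.

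### 1.1 Related Work

**MAP Inference.** Viewing messages as reparametrizations of the costs is classical (Werner, 2007). Meshi et al. (2012) analyzed the smooth star update and proved rates for the regularized problem. They also gave the $\ell_1$ bound on dual solutions that Lee et al. (2020) import. Jojic et al. (2010) and Savchynskyy et al. (2011) applied accelerated gradient methods to smoothed duals. The closest work is Lee et al. (2020), and we know of no other proof of their theorem.

**Entropy-Regularized Linear Programs.** Our tools come from this literature. That the dual error equals a divergence is a form of the Pythagorean identity of Csiszár (1975). It is combined with Pinsker's inequality by, among others, Singh & Vishnoi (2014) and Podlipnova et al. (2026). Our bound on the messages is an analogue, for the local polytope, of the bounds on Sinkhorn potentials used by Dvurechensky et al. (2018). The projection and the mass-counting argument for its error are due to Altschuler et al. (2017).

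**Accelerated Coordinate Methods.** The potential function in Section 4.1 is the standard one (Fercoq & Richtárik, 2015; Allen-Zhu et al., 2016; Nesterov & Stich, 2017). Podlipnova et al. (2026) also use it for entropy-regularized LPs and allow exact block minimization. They analyze a different algorithm, which takes a bound on the dual solution as an input.

### 1.2 Contributions

We prove the theorem of Lee et al. (2020) for the algorithms analyzed there, with the same regularization, sampling, output and projection, and with a smaller iteration bound. Their printed pseudocode differs from the analyzed algorithms in places, as Section 3 explains. Beyond elementary convexity, the only outside result we use is Pinsker's inequality. The two proofs compare as follows.

| Lee et al. (2020), arXiv numbering | This paper |
|---|---|
| Separate Hellinger bounds for edge and star updates (Lemmas 1, 2) | One variance bound (Lemma 1) |
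| Bounds on the dual solution and initial error, using strong duality and Meshi et al. (Lemmas 7, 8, 10) | One sweep of star updates (Lemma 2) |
| Two estimate sequences (Lemmas 3, 4, 12, 13) | One potential function (Lemma 3) |
| Slack polytopes and two projections (Lemmas 5, 6, Proposition 4) | One identity and one projection (Proposition 1) |

### 1.3 Notation

For distributions $p,q$ on a finite set, let $H(p)=-\sum_x p(x)\log p(x)$ and $\mathrm{KL}(p\,\|\,q)=\sum_x p(x)\log\frac{p(x)}{q(x)}$. Pinsker's inequality states that $\|p-q\|_1^2\le 2\,\mathrm{KL}(p\,\|\,q)$ (Cover & Thomas, 2006). Logarithms are natural, and all norms and inner products are entrywise.

## 2 Message Passing for MAP Inference

### 2.1 The Smoothed Problem

Let $G=(V,E)$ have $n$ vertices, $m$ edges and no isolated vertex, and let $\chi$ be a set of $d\ge2$ labels. Write $N_i$ for the set of edges at vertex $i$, and $\deg=\max_i|N_i|\le m$. The cost vector $C$ consists of $C_i\in\mathbb R^{\chi}$ for $i\in V$ and $C_e\in\mathbb R^{\chi^2}$ for $e\in E$. The index $f$ ranges over $V\cup E$.

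A *marginal vector* $\mu$ consists of a distribution $\mu_i$ on $\chi$ for each vertex and a distribution $\mu_e$ on $\chi^2$ for each edge. Its entropy $H(\mu)=\sum_f H(\mu_f)$ lies in $[0,(n+2m)\log d]$. The local polytope $\mathbb L_2$ is the set of marginal vectors in which $\mu_e$ has marginals $\mu_i$ and $\mu_j$ for every edge $e=ij$. The LP is

$$
\mathrm{OPT}=\min_{\mu\in\mathbb L_2}\ \langle C,\mu\rangle. \tag{P}
$$

A random $\widehat\mu\in\mathbb L_2$ is *expected $\epsilon$-optimal* if $\mathbb E\langle C,\widehat\mu\rangle\le\mathrm{OPT}+\epsilon$.

A dual vector $\lambda\in\mathbb R^{2md}$ consists of $2m$ *messages* $\lambda_{e,i}\in\mathbb R^\chi$, one for each edge $e$ and endpoint $i$. It defines the reparametrized costs

$$
C_i^\lambda(x)=C_i(x)-\sum_{e\in N_i}\lambda_{e,i}(x),\qquad
C_e^\lambda(x,x')=C_e(x,x')+\lambda_{e,i}(x)+\lambda_{e,j}(x').
$$

For $\mu\in\mathbb L_2$ the messages cancel, so $\langle C^\lambda,\mu\rangle=\langle C,\mu\rangle$. Given $\eta>0$, put

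$$
Z_f(\lambda)=\sum_x \exp(-\eta C_f^\lambda(x)),\qquad
\mu_f^\lambda=\frac{\exp(-\eta C_f^\lambda)}{Z_f(\lambda)},\qquad
L(\lambda)=\frac1\eta\sum_f\log Z_f(\lambda).
$$

The convex function $L$ is the dual objective for (P) with the penalty $-H(\mu)/\eta$, although we use only its formula. Let $S^\lambda_{e,i}$ be the marginal of $\mu_e^\lambda$ at the endpoint $i$. Differentiating gives

$$
\nabla_{e,i}L(\lambda)=\mu_i^\lambda-S_{e,i}^\lambda. \tag{1}
$$

In particular, $\mu^\lambda\in\mathbb L_2$ whenever $\lambda$ minimizes $L$.

### 2.2 Edge and Star Updates

Partition the messages into blocks, and let $|b|$ be the number of messages in block $b$. Let $\mathsf{Update}_b(\lambda)$ be the vector obtained from $\lambda$ by minimizing $L$ over block $b$ with all other messages fixed. Any minimizer may be used. We write $\nabla_bL$ for the gradient with its entries outside $b$ set to zero.

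- *Edge message passing* (EMP) uses single messages as blocks. Adding $\frac1{2\eta}\log(S^\lambda_{e,i}/\mu_i^\lambda)$ to $\lambda_{e,i}$ makes (1) vanish, so it gives a minimizer.
- *Star message passing* (SMP) uses the blocks $\{(e,i):e\in N_i\}$ for $i\in V$. A minimizer appears in the proof of Lemma 2.

**Lemma 1.** *If $h\in\mathbb R^{2md}$ is supported on a set of $s$ messages, then*

$$
L(\lambda+h)\le L(\lambda)+\langle\nabla L(\lambda),h\rangle+\frac{s\eta}{2}\|h\|_2^2. \tag{2}
$$

*Consequently, $L(\lambda)-L(\mathsf{Update}_b(\lambda))\ge\frac{1}{2\eta|b|}\|\nabla_bL(\lambda)\|_2^2$.*

*Proof.* Suppose first that $h$ is supported on one message $(e,i)$. At any point $\lambda$, the second derivative of $L$ along $h$ is

$$
\eta\operatorname{Var}_{\mu_i^\lambda}(h_{e,i})+\eta\operatorname{Var}_{S_{e,i}^\lambda}(h_{e,i}).
$$

Each variance is at most $\frac14(\max h_{e,i}-\min h_{e,i})^2\le\frac12\|h\|_2^2$, which proves (2) for $s=1$.

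In general, split $h=h_1+\dots+h_s$ into its messages. Convexity gives $L(\lambda+h)\le\frac1s\sum_t L(\lambda+sh_t)$, and applying the case $s=1$ to each term gives (2). For the last claim, take $h=-\nabla_bL(\lambda)/(\eta|b|)$. ∎

The next lemma holds because a star update can return small messages however large its input is.

**Lemma 2.** *$L$ has a minimizer $\lambda^*$ with $\|\lambda^*\|_\infty\le2\|C\|_\infty$.*

*Proof.* Fix $\lambda$ and a vertex $i$. For $e=ij\in N_i$, let $\pi_e$ be the distribution on $\chi$ proportional to $\exp(-\eta\lambda_{e,j})$, and define

$$
w_e(x)=\frac1\eta\log\sum_{x'}\pi_e(x')\exp(-\eta C_e(x,x')),\qquad
u=\frac{-C_i+\sum_{e\in N_i}w_e}{|N_i|+1}.
$$

Both formulas take averages, so $\|w_e\|_\infty\le\|C\|_\infty$ and $\|u\|_\infty\le\|C\|_\infty$.

Replace $\lambda_{e,i}$ by $w_e-u$ for every $e\in N_i$. After this replacement,

$$
S_{e,i}^\lambda\propto\exp\big(\eta(w_e-\lambda_{e,i})\big)=\exp(\eta u),\qquad
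\mu_i^\lambda\propto\exp\Big(\eta\Big(-C_i+\sum_{e\in N_i}(w_e-u)\Big)\Big)=\exp(\eta u).
$$

By (1) and convexity, the new messages minimize $L$ over the star at $i$, so $L$ has not increased.

The stars partition the messages. Doing this once at each vertex therefore moves any $\lambda$ into the cube $\{\|\lambda\|_\infty\le2\|C\|_\infty\}$ without increasing $L$. A minimizer of $L$ over this compact cube is thus a global minimizer. ∎

We fix this $\lambda^*$ and write $F(\lambda)=L(\lambda)-L(\lambda^*)$ for the dual error.

## 3 Accelerated Message Passing

Both accelerated algorithms sample a block with probability proportional to its size, so we state them together. The step parameter $\sigma$ may be any number satisfying

$$
\tfrac14\le\sigma\le\min_b|b|. \tag{3}
$$

> **Algorithm 1.** Set $\lambda^{(0)}=v^{(0)}=0$ and $\theta_{-1}=1$. For $k=0,\dots,K-1$:
>
> 1. Let $\theta_k\in(0,1)$ solve $\theta_k^2=(1-\theta_k)\theta_{k-1}^2$.
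> 2. Set $y^{(k)}=\theta_kv^{(k)}+(1-\theta_k)\lambda^{(k)}$.
> 3. Sample a block $b$ with probability $p_b=|b|/(2m)$.
> 4. Set $\lambda^{(k+1)}=\mathsf{Update}_b(y^{(k)})$.
> 5. Set $v^{(k+1)}=v^{(k)}-\dfrac{\sigma}{2m\eta|b|\theta_k}\nabla_bL(y^{(k)})$.
>
> Return $\lambda^{(K)}$.

Accel-EMP uses single messages and $\sigma=1$. Accel-SMP uses stars and $\sigma=\frac14\min_j|N_j|$.

**Remark (the original pseudocode).** The listings in Lee et al. (2020) disagree with the accompanying proofs in three places.

1. The Accel-EMP listing has $\sigma=1$, while its estimate sequence corresponds to $\sigma=\frac12$. Condition (3) covers both.
2. Both listings copy the unsampled blocks of $\lambda^{(k+1)}$ from $\lambda^{(k)}$. The proofs of their Lemmas 4 and 13 bound $L(\lambda^{(k+1)})$ by the improvement of one update from $y^{(k)}$. This presupposes that those blocks are copied from $y^{(k)}$, as in step 4.
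3. Their Lemmas 12 and 13 determine the Accel-SMP step to be $\min_j|N_j|/(4p_i\theta_k\eta N^2)$ with $N=2m$, which is step 5. The listing prints $2N$ in place of $4N^2$.

We read items 2 and 3 as misprints and follow the original proofs. We make no claim about the iterations obtained by taking those lines literally, which the original analysis does not cover either.

**Projection.** The output is made feasible by the map $\mathsf{Proj}$, written $\mathsf{Proj}(\cdot,0)$ by Lee et al. It keeps every $\mu_i$ and applies Algorithm 2 of Altschuler et al. (2017) to the matrix $\mu_e$ of each edge $e=ij$:

1. Scale down each row $x$ whose sum exceeds $\mu_i(x)$, so that its sum becomes $\mu_i(x)$.
2. Do the same for the columns, with $\mu_j$.
3. The remaining row and column deficits $a,a'\ge0$ have equal totals. If they are nonzero, add the matrix $a(a')^\top/\|a\|_1$.

The resulting matrix has marginals $\mu_i$ and $\mu_j$, so $\mathsf{Proj}(\mu)\in\mathbb L_2$.

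## 4 Main Result

**Theorem 1.** *Let $\epsilon>0$ and $\eta=4(m+n)\epsilon^{-1}\log d$. Run Accel-EMP or Accel-SMP, or more generally Algorithm 1 with any partition and any $\sigma$ satisfying (3). Then $\widehat\mu=\mathsf{Proj}(\mu^{\lambda^{(K)}})$ is expected $\epsilon$-optimal whenever*

$$
K+2\ \ge\ 800\,m^2(m+n)\sqrt{d\cdot\deg}\ \|C\|_\infty^2\,\epsilon^{-2}\log d .
$$

*In particular, $O\big(m^{3/2}d^2(m+n)^3\|C\|_\infty^2\epsilon^{-2}\log d\big)$ iterations suffice.*

The last sentence is Theorem 2 of Lee et al. (2020). It follows from the displayed bound, with a factor $(m+n)d^{3/2}$ to spare, because $m^2\sqrt{\deg}\le m^{3/2}(m+n)$. We first bound the dual error and then convert it into an error for (P).

### 4.1 Convergence on the Dual

**Lemma 3.** *For every $\eta>0$, under (3), Algorithm 1 satisfies*

$$
\mathbb E\,F(\lambda^{(K)})\le\frac{288\,m^3d\,\eta\,\|C\|_\infty^2}{(K+2)^2}.
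$$

*Proof.* Let $\alpha=\sigma/(4m^2\eta)$ and

$$
\Phi_k=\frac{F(\lambda^{(k)})}{\theta_{k-1}^2}+\frac{\|v^{(k)}-\lambda^*\|_2^2}{2\alpha}.
$$

Condition on the first $k$ sampled blocks. Drop the index $k$, mark the next iterates with a plus sign, and put $g=\nabla L(y)$ and $g_b=\nabla_bL(y)$. Step 5 reads $v^+=v-\frac{\alpha}{\theta p_b}g_b$. Since $\mathbb E[g_b/p_b]=g$, expanding the square gives

$$
\frac{\theta^2}{2\alpha}\Big(\mathbb E\|v^+-\lambda^*\|_2^2-\|v-\lambda^*\|_2^2\Big)
=\theta\langle g,\lambda^*-v\rangle+\mathbb E\Big[\frac{\alpha}{2p_b^2}\|g_b\|_2^2\Big]. \tag{4}
$$

By step 2 and convexity, the first term on the right is

$$
\theta\langle g,\lambda^*-y\rangle+(1-\theta)\langle g,\lambda-y\rangle\le(1-\theta)F(\lambda)-F(y).
$$

By (3), we have $\frac{\alpha}{2p_b^2}=\frac{\sigma}{2\eta|b|^2}\le\frac1{2\eta|b|}$. Lemma 1 and step 4 therefore bound the second term by $F(y)-\mathbb EF(\lambda^+)$.

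Hence (4) is at most $(1-\theta)F(\lambda)-\mathbb EF(\lambda^+)$. Divide by $\theta^2$, use $(1-\theta_k)/\theta_k^2=1/\theta_{k-1}^2$, and remove the conditioning. This gives $\mathbb E\Phi_{k+1}\le\mathbb E\Phi_k$, so

$$
\mathbb EF(\lambda^{(K)})\le\theta_{K-1}^2\Phi_0 .
$$

It remains to bound the two factors. Step 1 gives $(1/\theta_k-\frac12)^2=1/\theta_{k-1}^2+\frac14$. Thus $1/\theta_k\ge1/\theta_{k-1}+\frac12$, and $\theta_{K-1}\le2/(K+2)$.

Applying (2) at $\lambda^*$ with $h=-\lambda^*$ and $s=2m$ gives $F(0)\le m\eta\|\lambda^*\|_2^2$. Also $1/(2\alpha)\le8m^2\eta$ by (3), and $\|\lambda^*\|_2^2\le8md\|C\|_\infty^2$ by Lemma 2. Therefore $\Phi_0\le9m^2\eta\|\lambda^*\|_2^2\le72\,m^3d\,\eta\|C\|_\infty^2$. ∎

### 4.2 Approximation Error on the Primal

**Proposition 1.** *For every $\eta>0$ and every $\lambda$,*

$$
\langle C,\mathsf{Proj}(\mu^\lambda)\rangle-\mathrm{OPT}\le\frac{(n+2m)\log d}{\eta}+\|C\|_\infty\sqrt{34\,m\cdot\deg\cdot\,\eta F(\lambda)}.
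$$

*Proof.* We have $\log\mu_f^\lambda=-\eta C_f^\lambda-\log Z_f(\lambda)$, and $\langle C^\lambda,\mu\rangle=\langle C,\mu\rangle$ on $\mathbb L_2$. So for all $\mu\in\mathbb L_2$ and all $\lambda$,

$$
\sum_f\mathrm{KL}(\mu_f\,\|\,\mu_f^\lambda)=\eta\langle C,\mu\rangle-H(\mu)+\eta L(\lambda). \tag{5}
$$

Let $\bar\mu=\mu^{\lambda^*}$, which lies in $\mathbb L_2$ by (1). The left side of (5) is nonnegative and vanishes at $(\mu,\lambda)=(\bar\mu,\lambda^*)$. We vary each argument in turn.

Fixing $\lambda=\lambda^*$ shows that $\bar\mu$ minimizes $\eta\langle C,\mu\rangle-H(\mu)$ over $\mathbb L_2$. Comparing it with a solution of (P) gives

$$
\langle C,\bar\mu\rangle-\mathrm{OPT}\le\frac{(n+2m)\log d}{\eta}. \tag{6}
$$

Fixing $\mu=\bar\mu$ shows that $\sum_f\mathrm{KL}(\bar\mu_f\,\|\,\mu_f^\lambda)=\eta F(\lambda)$. With $r_f=\|\mu_f^\lambda-\bar\mu_f\|_1$, Pinsker's inequality gives

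$$
\sum_f r_f^2\le2\eta F(\lambda). \tag{7}
$$

Now let $\widehat\mu=\mathsf{Proj}(\mu^\lambda)$ and fix an edge $e=ij$. Marginalizing does not increase $\ell_1$ distance, so $\|S^\lambda_{e,i}-\bar\mu_i\|_1\le r_e$. The row scaling therefore removes mass $\frac12\|S_{e,i}^\lambda-\mu_i^\lambda\|_1\le\frac12(r_e+r_i)$. It does not increase any column sum, so the column scaling removes mass at most $\frac12(r_e+r_j)$. The last step adds back as much mass as was removed. Hence $\|\widehat\mu_e-\mu_e^\lambda\|_1\le2r_e+r_i+r_j$.

By the triangle inequality and Cauchy–Schwarz,

$$
\|\widehat\mu-\bar\mu\|_1\le3\sum_{e}r_e+\sum_i(1+|N_i|)\,r_i\le\Big(17\,m\cdot\deg\cdot\sum_fr_f^2\Big)^{1/2},
$$

where we used $9m+\sum_i(1+|N_i|)^2\le9m+4\sum_i|N_i|^2\le17\,m\cdot\deg$. Since $\langle C,\widehat\mu-\bar\mu\rangle\le\|C\|_\infty\|\widehat\mu-\bar\mu\|_1$, the claim follows from (6) and (7). ∎

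### 4.3 Completing the Proof

*Proof of Theorem 1.* Apply Proposition 1 to $\lambda^{(K)}$ and take expectations. Jensen's inequality, Lemma 3 and $34\cdot288<100^2$ give

$$
\mathbb E\langle C,\widehat\mu\rangle-\mathrm{OPT}\le\frac{(n+2m)\log d}{\eta}+\frac{100\,\eta\,m^2\sqrt{d\cdot\deg}\ \|C\|_\infty^2}{K+2}.
$$

For the stated $\eta$ and $K$, each term is at most $\epsilon/2$. ∎

## 5 Rounding to the MAP Solution

The same estimates show when the exact MAP labeling is recovered, a question treated in Theorem 3 of Lee et al. (2020). Suppose that (P) has a unique solution and that this solution is integral, so it encodes the MAP labeling $x^*$. Let $\Delta>0$ be the difference in cost between the best and second-best extreme points of $\mathbb L_2$. We round by choosing, at each vertex $i$, a label that maximizes $\mu_i^{\lambda^{(K)}}$.

**Theorem 2.** *Under these assumptions, let $\delta\in(0,1)$ and $\eta\ge4(n+2m)\Delta^{-1}\log d$. Run Algorithm 1, under (3), with*

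$$
K+2\ge48\,\eta\,m^{3/2}\|C\|_\infty\sqrt{d/\delta}.
$$

*Then rounding returns $x^*$ with probability at least $1-\delta$.*

*Proof.* Write $\bar\mu$ as a convex combination of extreme points of $\mathbb L_2$. By (6), its cost exceeds $\mathrm{OPT}$ by at most $\Delta/4$, so the optimal extreme point has weight at least $\frac34$. Thus $\bar\mu_i(x_i^*)\ge\frac34$ for every $i$.

If rounding fails at $i$, then $\mu_i^{\lambda^{(K)}}(x_i^*)\le\frac12$, so $r_i\ge\frac12$. By (7), this forces $8\eta F(\lambda^{(K)})\ge1$. By Markov's inequality and Lemma 3, the latter event has probability at most $2304\,m^3d\,\eta^2\|C\|_\infty^2/(K+2)^2\le\delta$. ∎

## 6 Conclusion

The accelerated rate for edge and star message passing follows from a bounded dual solution, the usual potential function and identity (5). For graphs of bounded degree, with $d$ and $\|C\|_\infty$ fixed, the resulting bound is $O(m^3/\epsilon^2)$ iterations, compared with the earlier $O(m^{9/2}/\epsilon^2)$. We do not know whether the factor $\sqrt{d\cdot\deg}$ or the exponent of $\epsilon$ is necessary for the last iterate.

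## References

Allen-Zhu, Z., Qu, Z., Richtárik, P., and Yuan, Y. Even faster accelerated coordinate descent using non-uniform sampling. *ICML*, 2016.

Altschuler, J., Weed, J., and Rigollet, P. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*, 2017.

Cover, T. M. and Thomas, J. A. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

Csiszár, I. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3(1), 1975.

Dvurechensky, P., Gasnikov, A., and Kroshnin, A. Computational optimal transport: Complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. *ICML*, 2018.

Fercoq, O. and Richtárik, P. Accelerated, parallel, and proximal coordinate descent. *SIAM Journal on Optimization*, 25(4), 2015.

Jojic, V., Gould, S., and Koller, D. Accelerated dual decomposition for MAP inference. *ICML*, 2010.

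Lee, J. N., Pacchiano, A., Bartlett, P., and Jordan, M. I. Accelerated message passing for entropy-regularized MAP inference. *ICML*, PMLR 119:5736–5746, 2020. arXiv:2007.00699.

Meshi, O., Jaakkola, T., and Globerson, A. Convergence rate analysis of MAP coordinate minimization algorithms. *NeurIPS*, 2012.

Nesterov, Y. and Stich, S. U. Efficiency of the accelerated coordinate descent method on structured optimization problems. *SIAM Journal on Optimization*, 27(1), 2017.

Podlipnova, I., Mashtaler, M., Agafonov, A., Dorn, Y., and Gasnikov, A. Smooth or separable? Sparse block acceleration for entropy-regularized linear programs. arXiv:2609.32558, 2026.

Savchynskyy, B., Kappes, J., Schmidt, S., and Schnörr, C. A study of Nesterov's scheme for Lagrangian decomposition and MAP labeling. *CVPR*, 2011.

Singh, M. and Vishnoi, N. K. Entropy, optimization and counting. *STOC*, 2014. arXiv:1304.8108.

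Wainwright, M. J. and Jordan, M. I. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1(1–2), 2008.

Werner, T. A linear programming approach to max-sum problem: A review. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 29(7), 2007.
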